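# Rewinding as Kinetic-Energy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewinding removes the shrinkage of a proximal step while keeping the zeros and ties that the step created. It turns soft thresholding into hard thresholding, and hence $\ell_1$ into $\ell_0$. We ask what it turns other penalties into, and answer this for every seminorm $J$ on $\mathbb R^d$. If the shortest subgradients of $J$ are nonlinear eigenvectors, rewinding by $\rho$ globally solves the nonconvex proximal problem for $(1-\rho)J+\rho^2E_J$, where $E_J$ is the kinetic energy of the gradient flow of $J$. Otherwise, rewinding is not the proximal mapping of any function, and training with it can cycle on a strongly convex quadratic. For the weight-sharing penalty $\mathcal R$, the energy counts the *triples* of weights that are not all equal. For $\alpha\mathcal R+\beta\ell_1$, the first case holds exactly when $\beta=0$ or $\beta\ge\alpha$. In the remaining range, training can fail to converge from every initialization, and we give a simple correction.

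## 1 INTRODUCTION

Convex penalties create structure in the weights of a model, but they also shrink the weights. Shakerinava et al. (2024) meet this problem when training neural networks with the weight-sharing penalty

$$\mathcal R(w)=\frac1{d-1}\sum_{i>j}|w_i-w_j|,\qquad d\ge2 .$$

They compute $\operatorname{prox}_{\mathcal R}$ by moving the weights as sticky particles for one unit of time. They then *rewind*: each cluster, still stuck together, travels backwards along its final velocity for a time $\rho$. Their CIFAR10 experiments apply this to $\alpha\mathcal R+\beta\ell_1$ with $\rho=0.98$.

Let $T_{J,\rho}$ denote the rewound proximal mapping of a penalty $J$. Training on a loss $\mathcal L$ with step-size $\eta$ is the iteration

$$w^{(t+1)}=T_{\eta J,\rho}\big(w^{(t)}-\eta\nabla\mathcal L(w^{(t)})\big).\tag{1}$$

For $\rho=0$, this is proximal gradient descent on $\mathcal L+J$. For $J=\ell_1$ and $\rho=1$, it is iterative hard thresholding, which descends on an $\ell_0$-penalized loss. Shakerinava et al. note these two cases and leave the properties of rewinding open.

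Our question is: *does (1) have an objective at all, and if so, which one?* For $\mathcal R$, the obvious guess is a penalty on the number of unequal pairs of weights. This guess is wrong for every $d\ge3$.

### 1.1 Contributions

- We characterize the seminorms for which rewinding is a proximal mapping, and give the penalty in closed form. It is unique, up to a constant, on the set of possible outputs.
- We show that the same condition decides whether (1) is a descent method or can cycle. For generalized lasso penalties, we reduce it to a test on single kinks. When the test fails, there are quadratic losses on which no initialization converges.
- We locate the threshold $\beta=\alpha$ for $\alpha\mathcal R+\beta\ell_1$, and correct rewinding below it at $O(d)$ extra work.

### 1.2 Related Works

**Refitting.** Full rewinding is a least-squares refit on the selected model. This idea underlies the relaxed lasso (Meinshausen, 2007) and the debiasing methods of Deledalle et al. (2017) and Brinkmann et al. (2017). These works define the refit by a second optimization problem that depends on the solution of the first. We determine when the two stages together solve one problem with a fixed penalty.

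**Implicit penalties.** Monotone scalar thresholding rules are proximal mappings (She, 2009), with hard thresholding as the standard example (Blumensath and Davies, 2008). In higher dimensions, Gribonval and Nikolova (2020) show that a map is proximal if and only if it selects subgradients of a convex potential. We follow their idea of looking for a potential. Their criterion leaves open whether rewinding has one.

**Nonlinear eigenvectors.** The condition in our characterization is due to Bungert et al. (2021), who build on the MINSUB condition of Burger et al. (2016). They use it to identify the gradient flow with the proximal path and to relate both to an inverse scale space flow. Known sufficient conditions for such behavior include diagonal dominance (Tibshirani and Taylor, 2011; Burger et al., 2016) and a family of inequalities for submodular functions (Bach, 2011). To our knowledge, the link with global nonconvex optimality, its converse, and the consequences for (1) are new.

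**Energy of clusters.** The squared norm of the shortest subgradient appears in action functionals for sticky particles (Ambrosio et al., 2023). For $\mathcal R$, evaluating it amounts to the classical tie correction for ranks (Kruskal and Wallis, 1952).

### 1.3 Outline

Section 2 defines rewinding for any seminorm, Section 3 finds its penalty, and Section 4 treats training. Sections 5 and 6 discuss open questions and conclude. Background is in Appendix A, and the proofs are in Appendix B.

## 2 REWINDING A SEMINORM

Let $J$ be a seminorm on $\mathbb R^d$ and let $K=\partial J(0)$. For $u\in\mathbb R^d$, define

$$V(u)=\operatorname{span}\big(\partial J(u)-\partial J(u)\big),\qquad M(u)=V(u)^\perp .$$

The space $M(u)$ is the *model subspace* of $u$ (Vaiter et al., 2015), and it contains $u$. All elements of $\partial J(u)$ have the same orthogonal projection onto $M(u)$. We call it $g_J(u)$, or just $g(u)$. It is the point nearest to the origin in the affine hull of $\partial J(u)$. For every $p\in\partial J(u)$,

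$$p-g(u)\in V(u),\qquad \langle g(u),p\rangle=\|g(u)\|^2,\qquad \langle g(u),u\rangle=J(u).\tag{2}$$

Let $P_{M(u)}$ be the orthogonal projector onto $M(u)$. Rewinding is the map

$$T_{J,\rho}(w)=(1-\rho)u+\rho P_{M(u)}w=u+\rho\,g(u),\qquad u=\operatorname{prox}_J(w).\tag{3}$$

**Example 2.1.** Let $J=\alpha\mathcal R+\beta\ell_1$ with $\alpha>0$. A *cluster* of $u$ is a maximal set of indices with equal weights. The space $M(u)$ consists of the vectors that are constant on each cluster and, if $\beta>0$, vanish where $u$ does. Put

$$r_i(u)=\frac1{d-1}\sum_j\operatorname{sign}(u_i-u_j).$$

Projecting the subgradient $\alpha r(u)+\beta\operatorname{sign}(u)$ gives

$$g(u)_i=\begin{cases}0&\text{if }\beta>0\text{ and }u_i=0,\\ \alpha r_i(u)+\beta\operatorname{sign}(u_i)&\text{otherwise.}\end{cases}\tag{4}$$

Thus $-g(u)$ lists the final velocities of the particles. The map (3) agrees with Algorithm 2 of Shakerinava et al. (2024), apart from tie-breaking on a null set of inputs.

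**Definition 2.2 (Sticky seminorm).** $J$ is *sticky* if $g(u)\in\partial J(g(u))$ for all $u$.

This says that $g(u)\in K$ and $J(g(u))=\|g(u)\|^2$. By (2), these two requirements are respectively equivalent to

$$\text{(S1)}\quad g(u)\in\partial J(u),\qquad\qquad\text{(S2)}\quad\partial J(u)\subseteq\partial J(g(u)).$$

Under (S1), $g(u)$ is the shortest subgradient at $u$. In the language of Bungert et al. (2021), $J$ is sticky exactly when all its shortest subgradients are eigenvectors; see their Proposition 3.6.

Positive multiples of a sticky seminorm are sticky. The penalty $\mathcal R$ is sticky because $r(u)$ has the same order and ties as $u$, so that $r(u)\in\partial\mathcal R(u)=\partial\mathcal R(r(u))$.

**Lemma 2.3 (Pattern preservation).** If (S2) holds at $u$, then $\partial J(u+sg(u))=\partial J(u)$ for all $s\ge0$.

## 3 PENALTY OF REWINDING

The gradient flow of $J$ moves against the shortest subgradient. With unit masses, its *kinetic energy* at $z$ is

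$$E_J(z)=\tfrac12\min_{q\in\partial J(z)}\|q\|^2 .$$

Like $\ell_0$, this function is bounded and unchanged by rescaling $z$. For a nonconvex $\Phi$, we let $\operatorname{prox}_\Phi(w)$ be the set of global minimizers of $\Phi(z)+\frac12\|z-w\|^2$.

The following identity certifies global optimality. We use it first with $H=\rho J$, and in Section 4.3 with a different $H$.

**Lemma 3.1 (Energy identity).** Let $J$ and $H$ be seminorms, $u=\operatorname{prox}_J(w)$ and $p=w-u$. For any $z$, let $q$ be the shortest element of $\partial H(z)$. Then

$$\begin{aligned}\tfrac12\|z-w\|^2+(J-H+E_H)(z)={}&\tfrac12\|p\|^2+(J-H)(u)+\tfrac12\|z-u-q\|^2\\&+\big[J(z)-\langle p,z\rangle\big]+\big[H(u)-\langle q,u\rangle\big].\end{aligned}$$

The first two terms on the right do not depend on $z$, and the last three are nonnegative.

**Theorem 3.2 (Penalty of rewinding).** Let $J$ be a seminorm, $\rho\in(0,1]$ and $T=T_{J,\rho}$. The following are equivalent.

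1. $J$ is sticky.
2. $T(w)\in\operatorname{prox}_{(1-\rho)J+\rho^2E_J}(w)$ for all $w$.
3. There is a proper $\Phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ with $T(w)\in\operatorname{prox}_\Phi(w)$ for all $w$.
4. There is a $\lambda\ge0$ with $\langle T(w)-T(w'),w-w'\rangle\ge-\lambda\|w-w'\|^2$ for all $w,w'$.

When these hold, the minimizer in 2 is unique for almost every $w$. Moreover, on the range of $T$, every $\Phi$ in 3 equals $(1-\rho)J+\rho^2E_J$ plus a constant.

Rewinding therefore trades the potential energy $J$ for the kinetic energy $E_J$. Item 4 shows that there is no intermediate case: if rewinding is not proximal, then adding any multiple of the identity fails to make it monotone.

**Corollary 3.3 (Counting triples).** Let $z$ have clusters of sizes $m_1,\dots,m_k$, and let

$$N(z)=d^3-\sum_{j=1}^km_j^3$$

be the number of ordered triples of indices whose weights are not all equal. For $\alpha>0$, the vector $T_{\alpha\mathcal R,\rho}(w)$ is a global minimizer of

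$$\tfrac12\|z-w\|^2+(1-\rho)\alpha\mathcal R(z)+\frac{\rho^2\alpha^2}{6(d-1)^2}N(z).$$

For $d\ge3$ and $\rho=1$, no multiple of the number of unequal pairs, or of the number of distinct weights, can replace the last term for all $w$.

Any parallel algorithm for $\operatorname{prox}_{\mathcal R}$ thus also solves this nonconvex problem exactly.

**Example 3.4.** Take $d=3$, $\alpha=\rho=1$ and $w=(0,0.9,2.2)$. The particles end at $(0.95,0.95,1.2)$ and rewind to $(0.45,0.45,2.2)$. The objective is $\frac12\|z-w\|^2+N(z)/24$, and its best value for each partition is:

| Clusters | $N$ | Value |
|---|---|---|
| $\{1\},\{2\},\{3\}$ | 24 | 1 |
| $\{1,2\},\{3\}$ | 18 | **0.9525** |
| $\{1\},\{2,3\}$ | 18 | 1.1725 |
| $\{1,3\},\{2\}$ | 18 | 1.96 |
| $\{1,2,3\}$ | 0 | 1.2233… |

Some other sticky seminorms are listed below. The first two rows recover hard thresholding of entries and of singular values. In the last row, $B$ ranges over the plateaus of $z$, and $\sigma_B$ is the number of adjacent plateaus below $B$ minus the number above it.

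| $J$ | $g(z)$, for $z\ne0$ | $2E_J(z)$ |
|---|---|---|
| $\ell_1$ | $\operatorname{sign}(z)$ | number of nonzero entries |
| nuclear norm | $UV^\top$, from the compact SVD | rank |
| $\ell_\infty$ | $\operatorname{sign}(z_i)/m$ on the $m$ entries of largest magnitude | $1/m$ |
| total variation on a chain | $\sigma_B/\lvert B\rvert$ on $B$ | $\sum_B\sigma_B^2/\lvert B\rvert$ |

## 4 TRAINING WITH REWINDING

### 4.1 Descent or Cycles

We call a loss *admissible* for $\eta$ if it is bounded below and has an $L$-Lipschitz gradient with $\eta L<1$.

**Theorem 4.1 (Descent or cycles).** Let $J$ be a seminorm, $\rho\in(0,1]$ and $\eta>0$.

1. Suppose $J$ is sticky and $\mathcal L$ is admissible. Put
$$l=\mathcal L+(1-\rho)J+\eta\rho^2E_J.\tag{5}$$
Every step of (1) satisfies
$$l(w^{(t+1)})\le l(w^{(t)})-\frac{1-\eta L}{2\eta}\|w^{(t+1)}-w^{(t)}\|^2 .$$
If $J$ is polyhedral, then $g(w^{(t)})$ is eventually constant. If in addition $\mathcal L$ is convex and coercive, then $w^{(t)}$ converges.
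2. Suppose $J$ is not sticky. Then (1) has a cycle of length two on some admissible, strongly convex quadratic loss.

For $J=\alpha\mathcal R$, the vector $g(w)$ determines the clusters of $w$. The weight-sharing pattern therefore freezes after finitely many steps, even for a nonconvex loss.

Equation (5) also shows that the placement of the step-size matters. In (1), the energy term fades as $\eta\to0$. The appendix of Shakerinava et al. (2024) uses a variant in which $\eta$ scales the final displacement instead of $J$. That variant applies $T_{J,\rho'}$ with $\rho'=1-\eta(1-\rho)$. For sticky $J$ and $\eta<1$, the same proof shows that it descends on

$$\mathcal L+(1-\rho)J+\frac{\rho'^2}{\eta}E_J .$$

Here the energy term *grows* as the step-size is annealed, and it is present even when $\rho=0$.

### 4.2 Generalized Lasso

Let $J(w)=\sum_e|\langle a_e,w\rangle|$. After merging terms, we may assume that the $a_e$ are nonzero and pairwise non-parallel. A *kink* is a point $x$ at which exactly one term $e$ vanishes. The other terms have gradient

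$$c(x)=\sum_{f\ne e}\operatorname{sign}\langle a_f,x\rangle\,a_f .$$

We call the kink *slippery* if $|\langle c(x),a_e\rangle|>\|a_e\|^2$. Physically, the other terms push across the kink harder than term $e$ can hold.

**Theorem 4.2 (Slippery kinks).** Let $J$ be as above.

1. If no kink is slippery, then $J$ is sticky.
2. If some kink is slippery, then $J$ is not sticky. Moreover, for all $\rho\in(0,1]$ and $\eta\in(0,1)$, there is a nonempty open set of vectors $b$ with the following property. For $\mathcal L(w)=\frac12\|w-b\|^2$, the steps $\|w^{(t+1)}-w^{(t)}\|$ are bounded below by a positive constant, uniformly over $t$ and $w^{(0)}$.

### 4.3 Clustered Lasso

**Corollary 4.3 (Sparsity threshold).** The penalty $\alpha\mathcal R+\beta\ell_1$ is sticky if and only if $\beta=0$ or $\beta\ge\alpha$.

The coefficients selected for CIFAR10 by Shakerinava et al. (2024), $\alpha=0.0002$ and $\beta=0.001$, lie in the sticky range. Outside this range, two weights are enough for failure.

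**Example 4.4.** Take $d=2$, $\alpha=2$, $\beta=1$, $\rho=1$, $\eta=\frac12$ and $b=(\frac34,-10)$. Gradient steps and rewound proximal steps alternate as

$$(0,-10)\to(\tfrac38,-10)\xrightarrow{T}(\tfrac38,-10)\to(\tfrac9{16},-10)\xrightarrow{T}(0,-10).$$

The weight $\frac38$ survives, while the larger weight $\frac9{16}$ is set to zero. The pull of the second particle carries the smaller weight past the thresholding interval, and rewinding then restores it.

The correction is to rewind the $\ell_1$ part of each velocity by $\rho$, and the $\mathcal R$ part by only $\rho\min(1,\beta/\alpha)$. By (4), this takes $O(d)$ work once the clusters are known.

**Proposition 4.5 (Capped rewinding).** Let $\alpha,\beta>0$, $\rho\in(0,1]$ and

$$J=\alpha\mathcal R+\beta\ell_1,\qquad H=\rho\min(\alpha,\beta)\mathcal R+\rho\beta\ell_1 .$$

For $u=\operatorname{prox}_J(w)$, the vector $u+g_H(u)$ has the same signs, order and ties as $u$, and it belongs to $\operatorname{prox}_{J-H+E_H}(w)$. Training with this map, with $J$ and $H$ scaled by $\eta$, satisfies the conclusions of Theorem 4.1(1) with $l=\mathcal L+J-H+\eta E_H$ and with $g_H$ in place of $g$.

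When $\beta\ge\alpha$, this is ordinary rewinding.

### 4.4 Vector Weights

Shakerinava et al. (2024) also propose sharing vectors instead of scalars. For this extension, rewinding can cycle as soon as one vector is coupled to two others.

**Proposition 4.6 (Vector weights).** Let $J(w)=\sum_{i<j}C_{ij}\|w_i-w_j\|_2$, where $w_i\in\mathbb R^k$, $k\ge2$, and $C$ is symmetric and nonnegative. If $C_{12},C_{13}>0$, then $J$ is not sticky.

## 5 FUTURE WORK

Our training results assume exact gradients and a fixed step-size. Each rewinding step is globally optimal, but the limit of training need not minimize (5) globally. Under what conditions does the pattern still freeze with minibatches and momentum?

We have not tested capped rewinding on neural networks. We also do not know whether vector weight-sharing admits a comparable correction.

## 6 CONCLUSION

Rewinding a sticky seminorm is an exact proximal step for a mixture of potential and kinetic energy. Rewinding any other seminorm has no such penalty and can make training cycle. For weight-sharing, the counterpart of $\ell_0$ counts triples, and an added sparsity term preserves the proximal interpretation exactly when its coefficient is at least that of $\mathcal R$.

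## A BACKGROUND

We use the following standard facts (Rockafellar, 1970). The set $K=\partial J(0)$ is compact and convex, it contains $0$, and

$$J(x)=\max_{p\in K}\langle p,x\rangle,\qquad\partial J(u)=\{p\in K:\langle p,u\rangle=J(u)\}.$$

In particular, $J$ is Lipschitz and $\partial J(tu)=\partial J(u)$ for $t>0$. The derivative of $J$ at $u$ in direction $n$ is $\max_{p\in\partial J(u)}\langle p,n\rangle$. The subdifferential is monotone: $\langle p-p',u-u'\rangle\ge0$ for $p\in\partial J(u)$ and $p'\in\partial J(u')$.

Every $w$ has a unique decomposition $w=u+p$ with $p\in\partial J(u)$. Here $u=\operatorname{prox}_J(w)$, and $p=\Pi(w)$ is the projection of $w$ onto $K$. The map $\Pi$ is Lipschitz, so it is differentiable almost everywhere by Rademacher's theorem. It is the gradient of $\frac12\|w\|^2-\frac12\operatorname{dist}(w,K)^2$, so its Jacobian is symmetric wherever it exists.

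We also use one convergence theorem (Combettes and Wajs, 2005, Theorem 3.4). Let $f$ be convex on $\mathbb R^d$ with an $L$-Lipschitz gradient, and suppose $f+J$ has a minimizer. Then proximal gradient descent on $f+J$ converges for every fixed step-size in $(0,2/L)$.

## B PROOFS

### B.1 Proof of Lemma 2.3

Let $s>0$. By (S2), the linear functions $\langle\cdot,u\rangle$ and $\langle\cdot,sg(u)\rangle$ have a common maximizer on $K$. The maximizers of their sum are therefore exactly their common maximizers. These form the set $\partial J(u)\cap\partial J(g(u))=\partial J(u)$. ∎

### B.2 Proof of Lemma 3.1

Using $\langle p,u\rangle=J(u)$ and $\langle q,z\rangle=H(z)$, we expand

$$\begin{aligned}\tfrac12\|z-w\|^2&=\tfrac12\|z-u\|^2-\langle p,z\rangle+J(u)+\tfrac12\|p\|^2,\\ \tfrac12\|z-u-q\|^2&=\tfrac12\|z-u\|^2-H(z)+\langle q,u\rangle+E_H(z).\end{aligned}$$

Subtracting and rearranging gives the identity. The bracketed terms are nonnegative because $p\in\partial J(0)$ and $q\in\partial H(0)$. ∎

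### B.3 Proof of Theorem 3.2

**1 ⇒ 2.** Apply Lemma 3.1 with $H=\rho J$, so that $E_H=\rho^2E_J$. At $z=u+\rho g(u)$, Lemma 2.3 gives $\partial J(z)=\partial J(u)$. Hence $p\in\partial J(z)$, and (S1) gives $q=\rho g(u)\in\partial H(u)$. All three nonnegative terms vanish, so $z$ is a global minimizer.

**2 ⇒ 3** is immediate.

**3 ⇒ 4.** Compare $T(w)$ with $T(w')$ in the proximal problem at $w$, and conversely at $w'$. Adding the two inequalities gives item 4 with $\lambda=0$.

**4 ⇒ 1.** We first prove (S2), use it to construct a potential for $T$, and then use the potential to prove (S1).

*Step 1: (S2) holds.* Fix $u$, $p\in\partial J(u)$ and $q\in K$. For $t>0$ and $\epsilon\in(0,1)$, take

$$w=tu+p,\qquad w'=p+\epsilon(q-p).$$

Then $T(w)=tu+\rho g(u)$. Also $T(w')=0$, because $w'\in K$ and $g(0)=0$. Letting $t\to0$ in item 4 yields

$$\rho\epsilon\langle g(u),p-q\rangle\ge-\lambda\epsilon^2\|p-q\|^2 .$$

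Divide by $\epsilon$ and let $\epsilon\to0$. This shows that $p$ maximizes $\langle g(u),\cdot\rangle$ on $K$, which is (S2).

*Step 2: $T$ is a gradient almost everywhere.* With $p=\Pi(w)$ and $u=w-p$, define the locally Lipschitz function

$$\psi(w)=\tfrac12\|u\|^2+\rho\langle u,p\rangle=\tfrac12\|u\|^2+\rho J(u).$$

Suppose $\Pi$ has Jacobian $B$ at $w$. For $s\in[0,1]$ and $p'\in\partial J(u)$, uniqueness of the decomposition in Appendix A gives

$$\Pi(w+su)=p,\qquad\Pi(w+sg(u))=p,\qquad\Pi(w+s(p'-p))=p+s(p'-p).$$

The middle equality uses Step 1 and Lemma 2.3. Differentiating at $s=0$ shows that $Bu=Bg(u)=0$ and that $B$ is the identity on $V(u)$. By (2), $Bp=p-g(u)$. Since $B$ is symmetric,

$$\nabla\psi(w)=(I-B)u+\rho\big((I-B)p+Bu\big)=u+\rho g(u)=T(w).$$

*Step 3: a lower bound on $\psi$.* Fix any $w$ and write $w_s=w+s(w'-w)$. By Fubini's theorem, for almost every $w'$, the map $\Pi$ is differentiable at $w_s$ for almost every $s\in[0,1]$. For such $w'$, Step 2 and item 4 give

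$$\psi(w')-\psi(w)=\int_0^1\langle T(w_s),w'-w\rangle\,ds\ \ge\ \langle T(w),w'-w\rangle-\tfrac\lambda2\|w'-w\|^2.\tag{6}$$

The two outer expressions are continuous in $w'$, so the inequality between them holds for all $w'$.

*Step 4: (S1) holds.* Fix $u$. Let $p^0$ be the shortest element of $\partial J(u)$, and put $n=g(u)-p^0\in V(u)$. We must show that $n=0$.

The vector $n$ is orthogonal to $u$ and to $g(u)$, so $\langle n,p^0\rangle=-\|n\|^2$. For $p\in\partial J(u)$, minimality of $p^0$ gives

$$\langle n,p-p^0\rangle=-\langle p^0,p-p^0\rangle\le0 .$$

The derivative of $J$ at $u$ in direction $n$ is therefore $-\|n\|^2$. Fix $s>0$ and put $x_t=tu+sn$. As $t\to\infty$,

$$\delta_t:=J(x_t)-\langle p^0,x_t\rangle=t\big[J(u+\tfrac stn)-J(u)\big]+s\|n\|^2\longrightarrow0 .$$

Take $w=tu+p^0$ and $w'=x_t+p^0$. Let $p'=\Pi(w')$ and $u'=w'-p'$. The projection inequality $\langle w'-p',p^0-p'\rangle\le0$ gives

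$$\|u'-x_t\|^2=\|p'-p^0\|^2\le\langle x_t,p'-p^0\rangle\le\delta_t .$$

Since $J$ is Lipschitz, it follows that $J(u')=tJ(u)-s\|n\|^2+o(1)$. We also have

$$\|u'\|^2=\operatorname{dist}(w',K)^2\le\|x_t\|^2=t^2\|u\|^2+s^2\|n\|^2 .$$

As $\operatorname{prox}_J(w)=tu$, these estimates give

$$\psi(w')-\psi(w)\le\big(\tfrac12s^2-\rho s\big)\|n\|^2+o(1).$$

On the other hand, $T(w)=tu+\rho g(u)$ is orthogonal to $w'-w=sn$. So (6) bounds the same difference below by $-\frac\lambda2s^2\|n\|^2$. Letting $t\to\infty$, we obtain

$$\rho s\|n\|^2\le\tfrac{1+\lambda}2s^2\|n\|^2 .$$

Taking $s$ small forces $n=0$.

**Uniqueness.** For $\Phi$ as in item 3, define

$$\psi_\Phi(w)=\sup_z\big\{\langle w,z\rangle-\tfrac12\|z\|^2-\Phi(z)\big\}.$$

The supremum is attained exactly on $\operatorname{prox}_\Phi(w)$. Thus $\psi_\Phi$ is finite and convex, and every element of $\operatorname{prox}_\Phi(w)$ is a subgradient of it at $w$. Almost everywhere, $\psi_\Phi$ is differentiable, so the minimizer is unique and $\nabla\psi_\Phi=T$.

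Being locally Lipschitz, $\psi_\Phi$ is therefore determined by $T$ up to a constant. The same then holds for

$$\Phi(T(w))=\langle w,T(w)\rangle-\tfrac12\|T(w)\|^2-\psi_\Phi(w).\qquad∎$$

### B.4 Proof of Corollary 3.3

Consider a cluster of size $m$ with $a$ weights below it. On this cluster, $(d-1)r_i$ equals $x=2a+m-d$, and

$$6mx^2+2m^3=(x+m)^3-(x-m)^3=\big(2(a+m)-d\big)^3-(2a-d)^3 .$$

Summed over the clusters, the right side telescopes to $2d^3$. Hence

$$E_{\mathcal R}=\tfrac12\|r\|^2=\frac{N}{6(d-1)^2},$$

and Theorem 3.2 gives the first claim.

Every vector is an output of $\operatorname{prox}_{\alpha\mathcal R}$, and rewinding preserves its clusters. So every partition occurs in the range of $T$. Starting from a single cluster, divide the increase in a penalty from detaching one weight by the increase from separating all weights. By uniqueness in Theorem 3.2, any valid penalty at $\rho=1$ has the same ratio as $N$, namely

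$$\frac{3d(d-1)}{d^3-d}=\frac3{d+1}.$$

The ratio is $2/d$ for unequal pairs and $1/(d-1)$ for distinct weights. Each agrees with $3/(d+1)$ only at $d=2$. ∎

### B.5 Proof of Theorem 4.1

**1.** Put $\Phi=(1-\rho)J+\eta\rho^2E_J$ and $\Delta_t=w^{(t+1)}-w^{(t)}$. Since $E_{\eta J}=\eta^2E_J$, Theorem 3.2 shows that $T_{\eta J,\rho}$ selects from $\operatorname{prox}_{\eta\Phi}$. Comparing the minimizer $w^{(t+1)}$ with $w^{(t)}$ gives

$$\Phi(w^{(t+1)})+\langle\nabla\mathcal L(w^{(t)}),\Delta_t\rangle+\tfrac1{2\eta}\|\Delta_t\|^2\le\Phi(w^{(t)}).$$

Smoothness gives

$$\mathcal L(w^{(t+1)})\le\mathcal L(w^{(t)})+\langle\nabla\mathcal L(w^{(t)}),\Delta_t\rangle+\tfrac L2\|\Delta_t\|^2 .$$

Adding the two proves descent. As $l$ is bounded below, $\Delta_t\to0$.

For $t\ge1$, write $w^{(t)}=u_t+\eta\rho g_t$, where $u_t$ is the proximal point before rewinding and $g_t=g_J(u_t)$. Lemma 2.3 gives $g_t=g_J(w^{(t)})$. By (S1) and monotonicity of $\partial J$,

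$$\langle\Delta_t,g_{t+1}-g_t\rangle\ge\eta\rho\|g_{t+1}-g_t\|^2 .$$

Hence $\|g_{t+1}-g_t\|\le\|\Delta_t\|/(\eta\rho)\to0$. If $J$ is polyhedral, $g_J$ takes finitely many values, so $g_t$ eventually equals a fixed $\bar g$.

From then on, $u_{t+1}=\operatorname{prox}_{\eta J}(u_t-\eta\nabla f(u_t))$, where

$$f(u)=\mathcal L(u+\eta\rho\bar g)-\rho\langle\bar g,u\rangle .$$

Suppose $\mathcal L$ is convex and coercive. Then $f$ is convex, and $f+J$ is coercive because $\rho\langle\bar g,u\rangle\le J(u)$. The convergence theorem in Appendix A applies to $u_t$, so $w^{(t)}$ converges.

**2.** Let $T=T_{\eta J,\rho}$. Item 4 of Theorem 3.2 fails with $\lambda=1$. So there are $y_1,y_2$, with $z_i=T(y_i)$, such that $a=z_1-z_2$ and $h=y_2-y_1$ satisfy

$$\langle a,h\rangle>\|h\|^2>0 .$$

For small $\epsilon>0$, define

$$h_\epsilon=h-\epsilon a,\qquad Q=\epsilon I+\frac{h_\epsilon h_\epsilon^\top}{\langle h_\epsilon,a\rangle}.$$

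Then $Qa=h$ and $Q$ is positive definite. As $\epsilon\to0$, its largest eigenvalue tends to $\|h\|^2/\langle a,h\rangle<1$. Fix $\epsilon$ with $0\prec Q\prec I$, and set

$$\mathcal L(w)=\tfrac1{2\eta}\langle w,(I-Q)w\rangle-\tfrac1\eta\langle y_2-Qz_1,w\rangle .$$

This loss is strongly convex and admissible. Its gradient step is $w\mapsto y_2+Q(w-z_1)$, which sends $z_1$ to $y_2$ and $z_2$ to $y_1$. Thus (1) exchanges the distinct points $z_1$ and $z_2$. ∎

### B.6 Proof of Theorem 4.2

Here $K=\sum_e[-a_e,a_e]$. Its nonempty faces are the sets $\partial J(u)$, and each is a translate of a sum of some of these segments. For a face $F$, let $g_F$ be the point of its affine hull nearest to the origin.

The edges of $K$ are the sets $c(x)+[-a_e,a_e]$ for kinks $x$. Such an edge $F$ contains $g_F$ exactly when $x$ is not slippery. In particular, (S1) fails at a slippery kink.

**1.** *Proof of (S1).* We show that $g_F\in F$ by induction on $\dim F$. This is trivial for vertices and holds for edges by assumption.

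Suppose $\dim F\ge2$ and $g_F\notin F$. Choose a facet $F'$ of $F$ whose defining inequality $g_F$ violates, and a facet $F''$ of $F'$. Project the affine hull of $F$ orthogonally along the directions of $F''$, and take the image of $g_F$ as the origin. The image of $F$ is a centrally symmetric polygon $Z$.

The directions of $F''$ are spanned by segments that are summands of $F$. The preimage in $F$ of an edge of $Z$ is exposed by a functional that vanishes on these directions. It therefore retains those segments as summands, and is a facet $G$ of $F$. The projection of $g_F$ onto the affine hull of $G$ is $g_G$, which lies in $G$ by induction. Hence *each edge of $Z$ contains the foot of the perpendicular from the origin to its line.*

Choose orthonormal coordinates so that the image of $F'$ is the edge from $(x_1,h)$ to $(x_2,h)$, with $x_1<x_2$, $h>0$, and $Z$ above this edge. The foot condition gives $x_1\le0\le x_2$.

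The two neighboring edges leave these endpoints in directions $(s_1,1)$ and $(s_2,1)$. Their foot conditions give $x_is_i+h\le0$ for $i=1,2$, so $s_1>0>s_2$. By convexity, every higher horizontal chord of $Z$ is shorter than $x_2-x_1$. But central symmetry provides an opposite edge of exactly this length, a contradiction.

*Proof of (S2).* Let $G$ be a face of $K$ that has $F$ as a facet. The affine function

$$y\mapsto\langle g_F-g_G,\,y-g_F\rangle$$

vanishes on $F$, so it does not change sign on $G$. It is either identically zero or negative at $g_G\in G$. Hence it is nonpositive on $G$. Since $\langle g_G,y-g_F\rangle=0$ on $G$, we get $\langle g_F,y-g_F\rangle\le0$ for all $y\in G$.

Modulo the directions of $F$, the extreme rays of the tangent cone of $K$ along $F$ correspond to these faces $G$. The last inequality therefore holds on all of $K$. Equality holds on $F$, so $F\subseteq\partial J(g_F)$.

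**2.** Let $\kappa=(1-\eta)\rho\in(0,1)$. In any step of (1), there are $u$ and $p\in\partial J(u)$ with

$$(1-\eta)w^{(t)}+\eta b=u+\eta p,\qquad w^{(t+1)}=u+\eta\rho g(u).$$

Combining these equations gives

$$w^{(t+1)}-w^{(t)}=\frac\eta{1-\eta}\Big(b-\big(u+p-\kappa g(u)\big)\Big).$$

It thus suffices to find a nonempty open set disjoint from

$$S=\{u+p-\kappa g(u):u\in\mathbb R^d,\ p\in\partial J(u)\}.$$

Let $x$ be a slippery kink, with $c=c(x)$ and with $a=\pm a_e$ oriented so that $\langle c,a\rangle>\|a\|^2$. Put $\nu=a/\|a\|$ and $\gamma_\pm=\langle c,\nu\rangle\pm\|a\|$. Then $0<\gamma_-<\gamma_+$.

The vectors $p-\kappa g(u)$ are uniformly bounded. So we can fix $\tau$ large enough that, whenever $\sigma=u+p-\kappa g(u)$ is within distance $\gamma_+$ of $\tau x$, we have $\operatorname{sign}\langle a_f,u\rangle=\operatorname{sign}\langle a_f,x\rangle$ for all $f\ne e$. For such $\sigma$ there are three cases.

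- If $\langle\nu,u\rangle<0$, then $p=g(u)=c-a$, so $\langle\nu,\sigma\rangle<(1-\kappa)\gamma_-$.
- If $\langle\nu,u\rangle=0$, then $g(u)\perp\nu$ and $p\in c+[-a,a]$, so $\langle\nu,\sigma\rangle\ge\gamma_-$.
- If $\langle\nu,u\rangle>0$, then $p=g(u)=c+a$, so $\langle\nu,\sigma\rangle>(1-\kappa)\gamma_+$.

Hence $S$ misses the open set

$$\Big\{b:\ \|b-\tau x\|<\gamma_+,\quad(1-\kappa)\gamma_-<\langle\nu,b\rangle<\min\big(\gamma_-,(1-\kappa)\gamma_+\big)\Big\}.$$

This set is nonempty, since it contains $\tau x+s\nu$ for every $s$ in the indicated interval. ∎

### B.7 Proof of Corollary 4.3

The case $\alpha=0$ is a multiple of $\ell_1$, which is sticky. Let $\alpha>0$ and apply Theorem 4.2.

At a kink with $x_i=x_j$, symmetry gives $c(x)_i=c(x)_j$, so the kink is not slippery. When $\beta>0$, there are also kinks with $x_i=0$ and $a_e=\beta e_i$. At these, $c(x)_i=\alpha r_i(x)$, so the kink is slippery exactly when $\alpha|r_i(x)|>\beta$. The largest value of $|r_i(x)|$ is $1$, attained when all other weights are distinct and have the same sign. ∎

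### B.8 Proof of Proposition 4.5

Apply (4) to $H$. Its $\ell_1$ coefficient is at least its $\mathcal R$ coefficient, and $|r_i|\le1$. Hence $g_H(u)_i$ is nonnegative when $u_i>0$, zero when $u_i=0$, and nonpositive when $u_i<0$. It is also constant on clusters and nondecreasing in $u_i$.

Therefore $z=u+g_H(u)$ has the same signs, order and ties as $u$. In particular, $\partial J(z)=\partial J(u)$ and $\partial H(z)=\partial H(u)$. By Corollary 4.3, $H$ is sticky, so $g_H(u)$ is the shortest element of $\partial H(z)$. All three nonnegative terms in Lemma 3.1 vanish at $z$, which proves optimality.

The proof of Theorem 4.1(1) now applies with $\rho g_J$ replaced by $g_H$. It uses monotonicity of $\partial H$ and the bound $\langle g_H(u'),u\rangle\le H(u)\le J(u)$ for all $u,u'$. ∎

### B.9 Proof of Proposition 4.6

Let $x_1,\dots,x_d$ be distinct and put $\nu_{ij}=(x_i-x_j)/\|x_i-x_j\|$. Then $J$ is differentiable at $x$, and $g=g(x)$ has blocks $g_i=\sum_{j\ne i}C_{ij}\nu_{ij}$. Stickiness would give

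$$\sum_{i<j}C_{ij}\|g_i-g_j\|=J(g)=\|g\|^2=\sum_{i<j}C_{ij}\langle\nu_{ij},g_i-g_j\rangle .$$

By equality in the Cauchy–Schwarz inequality, $g_1-g_2$ would be a multiple of $\nu_{12}$.

Take $x_1=0$, $x_2=\tau e_1$ and $x_3=e_2$, and place any other points at distinct positions on the first axis. Then $\nu_{12}=-e_1$, while the second coordinate of $g_1-g_2$ is

$$-C_{13}+\frac{C_{23}}{\sqrt{\tau^2+1}} .$$

This is nonzero for large $\tau$, a contradiction. ∎
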